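# Preference-Blind Risk-Averse Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study a stochastic bandit that serves a stream of users, each with a private risk criterion that is monotone for stochastic dominance. The learner never sees the criteria. It publishes one reward distribution per arm, and the user takes the arm that she likes best. We analyse a trimmed Bayesian bootstrap, called* `TB`*, with no density or tail assumption on the rewards. For every fixed criterion that is finite on the arms and regular (a semicontinuity and strictness condition),* `TB` *attains the Burnetas–Katehakis bound. When such criteria change adversarially within a compact class, we find the exact asymptotic worst-case regret caused by each arm, gaps below a fixed tolerance being ignored.* `TB` *attains it, and no consistent strategy does better even if it observes the criteria. Deterministic forecasts can lose an arbitrarily large factor.*

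**Keywords:** Multi-armed bandits, risk aversion, stochastic dominance, Bayesian bootstrap, concentration of measure.

## 1 Introduction

In a risk-averse bandit, arms are ranked by a functional of their reward distribution that is sensitive to bad outcomes. Maillard [15] considered the entropic criterion at a level $\lambda$ and proved logarithmic regret for the `RA-UCB` algorithm, which takes $\lambda$ as an input. Adaptation to the level was left aside. Yet in the motivating example of medical treatments, the attitude to risk belongs to the patient. It changes from one patient to the next, and the designer of the trial may not know it. We ask whether one can explore optimally without this knowledge.

Most later work also fixes one criterion. Cassel et al. [5] treat general criteria with confidence bounds. The non-parametric Thompson sampling of Riou and Honda [18], based on Rubin's bootstrap [19], was extended to conditional value-at-risk in [3] and to general functionals in [7]. The closest result is by Chang [6], who states its asymptotic optimality for a fixed continuous functional, assuming bounded densities and bounded or sub-Gaussian rewards. Atoms, heavy tails and contexts are listed there as open. That work includes non-monotone criteria such as mean-variance, which we do not treat.

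Several other ideas are related to ours. Deterministic optimistic shifts of the empirical distribution appear in [8, 21, 12]. Observed criteria can be viewed as contexts with cross-learning [2], and diverse contexts can give bounded regret in linear models [11]. Forecasts that serve many unknown objectives are studied under full information in [9, 13]. With bandit feedback, the forecast must also make its users explore.

The present work adds a trimming step to the sampler of [18, 7]. The main tool is a distribution-free inequality: if $p_n$ is the conditional probability that a forecast built from $n$ rewards stochastically dominates the true law, then $\mathbb E[1/p_n]\le 1+1/(10n^2)$. No criterion appears in this statement, so it serves all users at once.

Section 2 defines the game. Section 3 reduces the analysis to the probability of domination, and Section 4 describes the algorithm. Section 5 contains the regret bounds. The concentration results and the lower bounds are proved in the Appendix.

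## 2 Setup and Notations

There are $A\ge2$ arms with unknown laws $\nu_a\in\mathcal P$, where $\mathcal P$ is the set of all laws on $\mathbb R_B=(-\infty,B]$. We allow $B=+\infty$. In that case $\mathbb R_B$ contains the point $+\infty$, and every real-valued arm is admissible.

We write $F_\mu$ for the distribution function of $\mu$, and $\|\mu-\nu\|=\sup_x|F_\mu(x)-F_\nu(x)|$. Topological terms refer to this distance. We write $\mu\succeq\nu$ if $F_\mu\le F_\nu$. A set $\mathcal U\subset\mathcal P$ is an *upper set* if $\mu\succeq\nu$ and $\nu\in\mathcal U$ imply $\mu\in\mathcal U$.

The $i$-th reward of arm $a$ is $X_{i,a}$, and $N_{t,a}$ is its number of pulls after $t$ rounds. Throughout, $h_n=2+\log n$. We use the inequality of [16]: the empirical law $\hat\nu_n$ of $n$ independent draws from $\nu$ satisfies

$$\mathbb P(\|\hat\nu_n-\nu\|>x)\le 2e^{-2nx^2}\qquad(x>0).\tag{1}$$

### 2.1 Measures of risk-aversion

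A *criterion* is a map $\rho:\mathcal P\to[-\infty,+\infty]$ such that $\mu\succeq\nu$ implies $\rho(\mu)\ge\rho(\nu)$. It is *regular* if:

1. it is upper semicontinuous;
2. whenever $KL(\nu\|\mu)<\infty$ and $\rho(\nu)<r\le\rho(\mu)$ with $r\in\mathbb R$, the law $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\delta_B$ satisfies $\rho(\mu_\epsilon)>r$ for all small $\epsilon>0$.

**Examples.** An expected utility $\mathbb E_\mu u$, with $u:\mathbb R_B\to\mathbb R$ nondecreasing, is regular. It is the infimum over $M$ of the continuous maps $\mathbb E_\mu\max(u,-M)$. Condition 2 could only fail if $u=u(B)$ $\mu$-almost surely. The same would then hold under $\nu$, contradicting $\rho(\nu)<\rho(\mu)$.

Taking $u(x)=-e^{-\lambda x}$ and an increasing transformation shows that the entropic criterion

$$\kappa_{-\lambda,\mu}=-\tfrac1\lambda\log\mathbb E_\mu e^{-\lambda X},\qquad\lambda>0,$$

is regular, also when $B=+\infty$.

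For finite $B$ and $\tau\in(0,1)$, the conditional value-at-risk $\frac1\tau\int_0^\tau F_\mu^{-1}$ is regular. Condition 1 follows from $F_{\mu'}^{-1}(v)\le F_\mu^{-1}(v+\|\mu'-\mu\|)$. Passing to $\mu_\epsilon$ replaces $\tau$ by $\tau/(1-\epsilon)$. This is a strict gain unless $\mu$, and hence $\nu$, has no mass below $\rho(\mu)$, which is again excluded.

**Compact classes.** A class $\mathcal R$ of criteria is *compact* (for the given arms) if every sequence in $\mathcal R$ has a subsequence $(\rho_l)$ and some $\rho\in\mathcal R$ such that

$$\rho_l(\nu_a)\to\rho(\nu_a)\ \text{ for all }a,\qquad \limsup_l\rho_l(\mu_l)\le\rho(\mu)\ \text{ whenever }\mu_l\to\mu .$$

Finite classes of regular criteria are compact. By Helly's selection theorem, so is the class of all expected utilities with $u$ nondecreasing and $[0,1]$-valued. So is the entropic family with $\lambda\in[\lambda_0,\lambda_1]\subset(0,\infty)$ when its values on the arms are finite: truncate $e^{-\lambda x}$ and use dominated convergence.

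### 2.2 Regrets for changing preferences

Round $t$ proceeds as follows.

1. A user arrives with a criterion $\rho_t\in\mathcal R$. It is selected by an *arrival rule*, which may depend on all previous rounds.
2. Without seeing $\rho_t$, the learner draws and publishes forecasts $\tilde\nu_{t,1},\dots,\tilde\nu_{t,A}\in\mathcal P$.
3. The user takes the arm $A_t$ maximizing $\rho_t(\tilde\nu_{t,a})$, ties going to the smallest index.
4. The learner observes $A_t$ and a new reward from this arm.

We assume that $\rho_t(\tilde\nu_{t,a})$ and $\rho_t(\nu_a)$ are random variables. Let $\rho^\star=\max_a\rho(\nu_a)$ and $\Delta_a(\rho)=\rho^\star-\rho(\nu_a)$. Whenever gaps or regrets are mentioned, the criteria are assumed finite on the arms.

Each user is compared with her own best arm:

$$\overline{\mathfrak R}_T=\mathbb E\sum_{t\le T}\Delta_{A_t}(\rho_t).$$

For a constant entropic criterion, this is the risk-averse regret of [15]. An infinite class may contain users who are almost indifferent between two arms. As in the lenient regret of [17], we therefore also use a tolerance $\varepsilon>0$, and define the regret caused by arm $a$ as

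$$\overline{\mathfrak R}_{T,a}(\varepsilon)=\mathbb E\sum_{t\le T}\Delta_a(\rho_t)\,\mathbb I\{A_t=a,\ \Delta_a(\rho_t)\ge\varepsilon\}.$$

If $\mathcal R$ is finite and $\varepsilon$ is small enough, these quantities sum to $\overline{\mathfrak R}_T$.

### 2.3 The price for not knowing the preference

Our benchmark is an *informed* strategy, which sees $\rho_t$, may know $T$, and chooses $A_t$ itself. Forecasters are special cases.

A strategy is *consistent* if, for every bandit in $\mathcal P^A$, every $\rho\in\mathcal R$ and every $\beta>0$, the expected number of rounds $t\le T$ in which $\rho_t=\rho$ and $A_t$ is suboptimal for $\rho$ is $o(T^\beta)$, uniformly over arrival rules.

For $\Delta_a(\rho)>0$, let

$$\mathbf K_a(\rho)=\inf\{KL(\nu_a\|\mu):\mu\in\mathcal P,\ \rho(\mu)\ge\rho^\star\}.\tag{2}$$

We have $KL(\nu_a\|\mu_\epsilon)\le KL(\nu_a\|\mu)-\log(1-\epsilon)$. For regular $\rho$, the infimum is therefore unchanged if we require $\rho(\mu)>\rho^\star$, so it is the constant of [14, 4]. The complexity of arm $a$ for a whole class is

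$$\mathbf C_a(\varepsilon)=\int_0^\infty\sup\Big\{\frac1{\mathbf K_a(\rho)}:\rho\in\mathcal R,\ \Delta_a(\rho)\ge\max(y,\varepsilon)\Big\}\,dy,\tag{3}$$

with $\sup\emptyset=0$ and $1/\infty=0$. For a single criterion with gap at least $\varepsilon$, it equals $\Delta_a/\mathbf K_a$.

**Contribution.** For compact classes of regular criteria, we show that $\mathbf C_a(\varepsilon)\log T$ is the optimal worst-case value of $\overline{\mathfrak R}_{T,a}(\varepsilon)$ among consistent informed strategies (Theorem 2). One forecaster attains it for all such classes, all arms and all tolerances. We also give a finite-time bound (Theorem 1), find the optimal number of mistakes in a finite random population (Theorem 3), and show that randomization is necessary (Proposition 2).

## 3 A Generic Decomposition of the Regret

Consider a forecaster that draws its forecasts independently across arms, each from a distribution determined by the rewards of that arm. Let $p_{n,a}$ be the probability, given $X_{1,a},\dots,X_{n,a}$, that a forecast built from these rewards dominates $\nu_a$.

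Call round $t$ *pessimistic* if $\rho_t(\tilde\nu_{t,A_t})<\rho_t^\star$. The next proposition applies the argument of Agrawal and Goyal [1] to the event of domination.

**Proposition 1.** *For any criteria and any arrival rule, the expected number of pessimistic rounds over an infinite horizon is at most*
$$\sum_{a=1}^A\sum_{n\ge0}\mathbb E\big[1/p_{n,a}-1\big].$$

*Proof.* We may assume that the sum is finite. Let $\mathcal F_t$ contain the previous rounds and $\rho_t$. Let $b$ be the first arm that is optimal for $\rho_t$, and define

$$G=\{\rho_t(\tilde\nu_{t,a})<\rho_t^\star\text{ for all }a\ne b\},\qquad H=\{\tilde\nu_{t,b}\succeq\nu_b\}.$$

Given $\mathcal F_t$, these events are independent and $H$ has probability $p=p_{N_{t-1,b},b}$. By monotonicity, a pessimistic round implies $G\cap H^c$, while $G\cap H$ implies $A_t=b$. Hence

$$\mathbb P(t\text{ is pessimistic}\mid\mathcal F_t)\le\Big(\frac1p-1\Big)\mathbb P(A_t=b\mid\mathcal F_t)\le\mathbb E\Big[\sum_a\Big(\frac1{p_{N_{t-1,a},a}}-1\Big)\mathbb I\{A_t=a\}\,\Big|\,\mathcal F_t\Big].$$

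Take expectations and sum over $t$. For each pair $(n,a)$, at most one round has $N_{t-1,a}=n$ and $A_t=a$. ∎

## 4 The Trimmed Bootstrap Algorithm

Let $k_n=\lceil3\sqrt{nh_n}\,\rceil$. In every round, `TB` treats each arm separately. Suppose that the arm has produced the rewards $X_{(1)}\le\dots\le X_{(n)}$.

- If $n=0$ or $k_n\ge n$, publish $\delta_B$.
- Otherwise draw $n$ fresh independent uniform variables on $(0,1)$. Sort them as $U_{(1)}\le\dots\le U_{(n)}$, set $U_{(0)}=0$, and publish

$$\tilde\nu=\sum_{i=1}^{n-k_n}\big(U_{(i)}-U_{(i-1)}\big)\,\delta_{X_{(k_n+i)}}+\big(1-U_{(n-k_n)}\big)\,\delta_B .\tag{4}$$

This is the sampler of [18], with the $k_n$ worst rewards replaced by $B$. It uses neither the time nor the class $\mathcal R$. A user evaluates her criterion once per arm, and no divergence has to be minimized.

**A Useful Formulation with Distribution Functions.** If $\hat F_n$ is the empirical distribution function, then

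$$F_{\tilde\nu}(x)=U_{\left((n\hat F_n(x)-k_n)_+\right)}\qquad\text{for }x<B.\tag{5}$$

This reduces domination to a comparison of two uniform samples. It leads to the following inequality, proved in Appendix B.

**Lemma 1.** *For every $\nu\in\mathcal P$ and $n\ge1$, the conditional probability $p_n=\mathbb P(\tilde\nu\succeq\nu\mid X_1,\dots,X_n)$ satisfies*
$$\mathbb E\Big[\frac1{p_n}\Big]\le1+\frac1{10n^2}.$$

Trimming is needed for this statement. Without it, the uniform law on $(0,1)$ gives $p_n\le nX_{(1)}$, and so $\mathbb E[1/p_n]=\infty$ for every $n$.

## 5 Regret Analysis of the TB Algorithm

**Decomposition of Events (step 1).** We have $p_{0,a}=1$ and $\pi^2/60<1/6$. By Proposition 1 and Lemma 1, there are at most $A/6$ pessimistic rounds in expectation. In every other round,

$$\rho_t(\tilde\nu_{t,A_t})\ge\rho_t^\star.\tag{6}$$

It remains to bound how often a suboptimal arm receives such a favourable forecast.

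**Concentration Inequalities (step 2).** By (5),

$$\|\tilde\nu-\nu\|\le\|\hat\nu_n-\nu\|+\frac{k_n}n+\max_{i\le n}\Big|U_{(i)}-\frac in\Big|.$$

Apply (1) with $x=\sqrt{h_T/n}$ to the at most $AT$ reward samples and the at most $AT$ uniform samples used up to time $T$. Since $k_n/n\le4\sqrt{h_T/n}$, with probability at least $1-4e^{-4}A/T$ we have

$$\|\tilde\nu_{t,a}-\nu_a\|\le6\sqrt{h_T/N_{t-1,a}}\quad\text{for all }t\le T\text{ and all }a\text{ with }N_{t-1,a}\ge1.\tag{7}$$

For exact constants we use the next bound, also proved in Appendix B. It requires no convexity.

**Lemma 2.** *Let $\mathcal U$ be a closed upper set, $\nu\in\mathcal P$, and $0<K<\inf_{\mu\in\mathcal U}KL(\nu\|\mu)$. There is a random set of integers $\mathcal B$, with $\mathbb E|\mathcal B|<\infty$ and $\{n\in\mathcal B\}$ determined by $X_1,\dots,X_n$, such that*
$$\mathbb P(\tilde\nu\in\mathcal U\mid X_1,\dots,X_n)\le e^{-nK}\qquad\text{for }n\notin\mathcal B.$$

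If $\nu\notin\mathcal U$, the infimum is positive by Pinsker's inequality.

**Final Control of the Number of Pulls (step 3).** Apply Lemma 2 to arm $a$. At most $\lceil\log T/K\rceil+|\mathcal B|$ pulls occur at a count that is below $\log T/K$ or lies in $\mathcal B$. At any other count, the forecast lies in $\mathcal U$ with conditional probability at most $1/T$. Thus, for every arrival rule,

$$\mathbb E\sum_{t\le T}\mathbb I\{A_t=a,\ \tilde\nu_{t,a}\in\mathcal U\}\le\frac{\log T}K+\mathbb E|\mathcal B|+2.\tag{8}$$

Together with step 1, the choice $\mathcal U=\{\mu:\rho(\mu)\ge\rho^\star\}$ shows that `TB` is consistent for every class of regular criteria.

We first state the finite-time result.

**Theorem 1.** *For any arms, criteria and arrival rule,* `TB` *has the following property. Outside a set of rounds $t\le T$ of expected size at most $2A$, there is a law $\mu$ with*
$$\rho_t(\mu)\ge\rho_t^\star\qquad\text{and}\qquad\|\mu-\nu_{A_t}\|\le6\sqrt{h_T/N_{t-1,A_t}}.$$
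*If all criteria are $L$-Lipschitz for $\|\cdot\|$, then*
$$\overline{\mathfrak R}_T\le12L\sqrt{AT(2+\log T)}+2LA.$$
*This holds with $L=1$ for arbitrary sequences of nondecreasing $[0,1]$-valued utilities.*

*Proof.* Discard the first pull of each arm, the pessimistic rounds, and all rounds if (7) fails. The expected number discarded is at most $A(1+1/6+4e^{-4})\le2A$. In the other rounds, take $\mu=\tilde\nu_{t,A_t}$.

In the Lipschitz case, a discarded round costs at most $L$, and any other round at most $6L\sqrt{h_T/N_{t-1,A_t}}$. Conclude with $\sum_a\sum_{1\le n<N_{T,a}}n^{-1/2}\le2\sqrt{AT}$. The last claim holds because $\mathbb E_\mu u=\int_0^1\mu(u>y)\,dy$ and the sets $\{u>y\}$ are half-lines. ∎

The next theorem is our main result. Suprema are over arrival rules with values in $\mathcal R$.

**Theorem 2.** *Let $\nu_1,\dots,\nu_A\in\mathcal P$, and let $\mathcal R$ be a compact class of regular criteria that are finite on the arms. For every arm $a$ and every $\varepsilon>0$, the constant $\mathbf C_a(\varepsilon)$ is finite and* `TB` *satisfies*
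$$\lim_{T\to\infty}\frac{\sup\overline{\mathfrak R}_{T,a}(\varepsilon)}{\log T}=\mathbf C_a(\varepsilon).$$
*Every consistent informed strategy satisfies*
$$\liminf_{T\to\infty}\frac{\sup\overline{\mathfrak R}_{T,a}(\varepsilon)}{\log T}\ge\mathbf C_a(\varepsilon).$$

*Proof.* The lower bound, which also applies to `TB`, is proved in Appendix C. For $y>0$, define the upper set

$$\mathcal U_a(y)=\{\mu:\ \rho(\mu)\ge\rho^\star\text{ for some }\rho\in\mathcal R\text{ with }\Delta_a(\rho)\ge y\}.$$

It does not contain $\nu_a$. It is closed: if $\mu_l\to\mu$ with witnesses $\rho_l$, compactness gives $\rho\in\mathcal R$ with $\Delta_a(\rho)\ge y$ and $\rho(\mu)\ge\rho^\star$. Hence

$$K(y)\stackrel{\rm def}=\inf_{\mu\in\mathcal U_a(y)}KL(\nu_a\|\mu)=\inf\{\mathbf K_a(\rho):\rho\in\mathcal R,\ \Delta_a(\rho)\ge y\}>0.$$

Let $m_T(y)=\sup\mathbb E\sum_{t\le T}\mathbb I\{A_t=a,\ \Delta_a(\rho_t)\ge y\}$. By (6), each round counted here is pessimistic or has $\tilde\nu_{t,a}\in\mathcal U_a(y)$. Letting $K\uparrow K(y)$ in (8) gives

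$$\limsup_T m_T(y)/\log T\le1/K(y).\tag{9}$$

By compactness, the gaps are bounded by some $\bar\Delta<\infty$. So $\mathbf C_a(\varepsilon)\le\bar\Delta/K(\varepsilon)$, and

$$\sup\overline{\mathfrak R}_{T,a}(\varepsilon)\le\int_0^{\bar\Delta}m_T(\max(y,\varepsilon))\,dy.$$

The integrand is at most $m_T(\varepsilon)=O(\log T)$. The reverse Fatou lemma and (9) give the upper bound. ∎

For a class with one element there is only one arrival rule, and we can sum over the arms.

**Corollary 1.** *If all users share a regular criterion $\rho$ that is finite on the arms, then* `TB` *satisfies*
$$\lim_{T\to\infty}\frac{\overline{\mathfrak R}_T}{\log T}=\sum_{a:\Delta_a(\rho)>0}\frac{\Delta_a(\rho)}{\mathbf K_a(\rho)},$$
*and no consistent strategy has a smaller constant.*

Next let the users be drawn from a population. A *mistake* is a round with $\Delta_{A_t}(\rho_t)>0$, and $M_T$ is the expected number of mistakes up to time $T$.

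**Theorem 3.** *Let $\mathcal R$ be a finite class of regular criteria, each finite on the arms and with a unique best arm. Let $\mathcal A^\star$ be the set of these best arms. Suppose that each $\rho_t$ is drawn independently of the past from a fixed law with full support. Then* `TB` *satisfies*
$$\lim_{T\to\infty}\frac{M_T}{\log T}=\sum_{a\notin\mathcal A^\star}\frac1{\min_{\rho\in\mathcal R}\mathbf K_a(\rho)},$$
*and no consistent informed strategy has a smaller lower limit. If every arm belongs to $\mathcal A^\star$, the regret of* `TB` *is bounded in $T$.*

*Proof.* The lower bound is in Appendix C. Let $M_{T,a}$ be the expected number of mistakes with $A_t=a$. For $a\notin\mathcal A^\star$, use (9) with $y$ equal to the smallest positive gap.

Now let $a$ be the best arm for some $\rho^a$, which has probability $q>0$. Apply Lemma 2 to $\mathcal U_a(y)$, with the same $y$. For any integer $n_0$, write $w_t=e^{-KN_{t-1,a}}\mathbb I\{N_{t-1,a}\ge n_0\}$. As in step 3,

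$$M_{T,a}\le A/6+n_0+\mathbb E|\mathcal B|+\mathbb E\sum_{t\le T}w_t .$$

A round with $\rho_t=\rho^a$ either pulls $a$ or is a mistake. Since $\rho_t$ is independent of $w_t$,

$$q\,\mathbb E\sum_{t\le T}w_t=\mathbb E\sum_{t\le T}w_t\,\mathbb I\{\rho_t=\rho^a\}\le\sum_{n\ge0}e^{-Kn}+e^{-Kn_0}M_T.$$

For any $\eta\in(0,1)$, a large $n_0$ therefore gives $\sum_{a\in\mathcal A^\star}M_{T,a}\le c_\eta+\eta M_T$, with $c_\eta$ independent of $T$. Thus

$$(1-\eta)M_T\le c_\eta+\sum_{a\notin\mathcal A^\star}M_{T,a},$$

which proves both upper bounds. ∎

Finally, no deterministic forecast, such as an optimistic confidence band, can replace the bootstrap in Theorem 2. The proof is in Appendix C.

**Proposition 2.** *For every $d\ge1$, there are two finitely supported arms and a class of $d+1$ bounded expected utilities for which* `TB` *has $\limsup_T\sup\overline{\mathfrak R}_T/\log T\le9$. On the same problem, every consistent deterministic forecaster has $\liminf_T\overline{\mathfrak R}_T/\log T\ge d/4$ under some history-dependent arrival rule.*

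**Discussion.** For the entropic criterion, Corollary 1 removes the factor $5(1+\epsilon_a)$ from the bound of [15, Corollary 1], as well as the need for a finite upper bound on the rewards. The same forecaster achieves this at every level $\lambda$ for which the arms have finite values. Exploration thus needs no tuning to $\lambda$. We do not address the different question, also raised in [15], of choosing $\lambda$ so as to maximize the cumulated reward.

Theorem 2 is a statement about each arm. The worst arrival rules for different arms may differ, so we do not claim that $\sum_a\mathbf C_a(\varepsilon)$ is optimal for the total regret. Theorem 3 concerns the number of mistakes. An informed strategy may reduce their cost by exploring with the users who mind least. Finally, our users take the forecasts at face value, and their criteria are fixed before the current forecasts are drawn.

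## Conclusion

For regular monotone criteria, asymptotically optimal exploration does not require knowing the attitude to risk. One randomized forecast per arm attains the optimal regret for each fixed criterion. When criteria change within a compact class, it attains the optimal worst-case regret of each arm at any fixed tolerance. Non-monotone criteria and strategic users remain open in this model.

## References

1. S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
2. S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.
3. D. Baudry, R. Gautron, E. Kaufmann, and O.-A. Maillard. Optimal Thompson sampling strategies for support-aware CVaR bandits. *ICML*, 2021.
4. A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17:122–142, 1996.
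5. A. Cassel, S. Mannor, and A. Zeevi. A general approach to multi-armed bandits under risk criteria. *COLT*, 2018.
6. J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.
7. J. Q. L. Chang and V. Y. F. Tan. A unifying theory of Thompson sampling for continuous risk-averse bandits. *AAAI*, 2022.
8. W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. *NIPS*, 2016.
9. P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.
10. P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Annals of Probability*, 11:328–345, 1983.
11. B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.
12. T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
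13. R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: forecasting for an unknown agent. *COLT*, 2023.
14. T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.
15. O.-A. Maillard. Robust risk-averse stochastic multi-armed bandits. *ALT*, 2013.
16. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.
17. N. Merlis and S. Mannor. Lenient regret for multi-armed bandits. *AAAI*, 2021.
18. C. Riou and J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*, 2020.
19. D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9:130–134, 1981.
20. F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the AMS*, 82:323–339, 1956.
21. A. Tamkin, R. Keramati, C. Dann, and E. Brunskill. Distributionally-aware exploration for CVaR bandits. *NeurIPS Workshop on Safety and Robustness in Decision Making*, 2019.

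## A The Concave Majorant of a Uniform Sample

Let $V_1,\dots,V_n$ be independent with the uniform law $\Lambda$ on $(0,1)$, and set $V_{(0)}=0$. Let $g$ be the greatest convex minorant of the points $(i/n,V_{(i)})$, $0\le i\le n$. Its inverse, extended by 1 beyond $V_{(n)}$, is the least concave majorant $Q$ of the empirical distribution function. We identify $Q$ with the law that it defines.

Suppose that the $j$-th linear piece of $g$ has length $m_j/n$ and increment $y_j$. Define

$$W(V)=\sum_jm_j\log\frac{m_j}{ny_j}=n\,KL(Q\|\Lambda)=-n\int_0^1\log g'.$$

The decomposition into linear pieces used below is classical [20, 10]. We derive a non-asymptotic tail bound from it.

**Lemma 3.** *For $z\ge1$, $\ \mathbb P(W(V)\ge z^2h_n)\le e^{-(z-1)^2h_n}$.*

*Proof.* The spacings $V_{(i)}-V_{(i-1)}$ have density $n!$ on the set of nonnegative vectors with sum at most 1. Up to null sets, the pieces have sizes $(m_1,\dots,m_J)$ exactly when:

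- the slopes $y_j/m_j$ increase;
- within each block, the partial sums stay above the chord.

For almost every block of $m$ spacings, exactly one of its $m$ cyclic shifts stays above the chord: the one that starts at the minimum of the centred partial sums. Admissible blocks with sum in $dy$ therefore have volume $y^{m-1}dy/m!$. By symmetry, the ordering of the slopes can be replaced by a factor $1/J!$.

For $s\in(0,1)$ and $u=1-s$, we obtain

$$\mathbb Ee^{sW}=n!\sum_{J\ge1}\frac1{J!}\sum_{m_1+\dots+m_J=n}\ \int_{\sum y_j\le1}\prod_j\frac{y_j^{m_j-1}}{m_j!}\Big(\frac{m_j}{ny_j}\Big)^{sm_j}dy,$$

where all $m_j\ge1$ and $y_j>0$. Dirichlet's formula gives $\int\prod_jy_j^{um_j-1}dy=\prod_j\Gamma(um_j)/\Gamma(un+1)$.

Put $\gamma(x)=\Gamma(x+1)(e/x)^x$ and $r(m)=\gamma(um)/\gamma(m)$. Then $m^{sm}\Gamma(um+1)/m!=r(m)(u^ue^s)^m$. The powers of $u^ue^s$ cancel, leaving

$$\mathbb Ee^{sW}=\frac1{r(n)}\sum_{J\ge1}\frac1{J!}\sum_{m_1+\dots+m_J=n}\ \prod_j\frac{r(m_j)}{um_j}.$$

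The function $\gamma(x)=\int_{\mathbb R}(1+v/x)_+^xe^{-v}dv$ is nondecreasing, while $\gamma(x)/x=\int_0^\infty(te^{1-t})^xdt$ is nonincreasing. Hence $u\le r(m)\le1$.

The double sum is therefore at most the coefficient of $\zeta^n$ in $\exp\big(\sum_m\zeta^m/(um)\big)=(1-\zeta)^{-1/u}$. Using $1/u=1+s/u$,

$$\mathbb Ee^{sW}\le\frac1u\prod_{j=1}^n\Big(1+\frac s{uj}\Big)\le e^{sh_n/u}.$$

For $z>1$, Markov's inequality with $u=1/z$ gives the claim. The case $z=1$ is trivial. ∎

## B Concentration Inequalities for the Forecast

### Proof of Lemma 1

If $k_n\ge n$, then $p_n=1$. Otherwise $n>9h$, where $h=h_n$. In particular $n\ge19$ and $h\ge4$.

*Reduction to uniform samples.* Write $X_i=F_\nu^{-1}(V_i)$ with $V_i$ uniform. Let $\mathbb V$ and $\mathbb U$ be the empirical distribution functions of the $V_i$ and the $U_i$. Consider the event

$$E=\{\mathbb U\ge\mathbb V-k_n/n\ \text{ everywhere}\}.$$

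For $v=F_\nu(x)$ we have $\hat F_n(x)=\mathbb V(v)$. On $E$, at least $n\hat F_n(x)-k_n$ of the $U_i$ are at most $v$, so (5) gives $F_{\tilde\nu}(x)\le F_\nu(x)$. Thus $p_n\ge p\stackrel{\rm def}=\mathbb P(E\mid V)$.

*A lower bound on $p$.* Fix $V$, and take $Q$ and $W=W(V)$ from Appendix A. Set

$$Z=\sqrt{W/h},\qquad D=\sup_v\,(Q(v)-v),\qquad\sigma=\sqrt{h/n},\qquad\delta=2e^{-2h}.$$

Then $k_n/n\ge3\sigma$. Pinsker's inequality gives $D\le Z\sigma/\sqrt2$.

If $D\le2\sigma$, then $\mathbb V(v)\le v+2\sigma$ for all $v$, and (1) gives $p\ge1-\delta$.

Suppose that $D>2\sigma$, so that $Z>2\sqrt2$. Let $\theta=2\sigma/D$ and $Q'=(1-\theta)Q+\theta\Lambda$. The distribution function of $Q'$ is at least $Q-\theta D\ge\mathbb V-2\sigma$. By (1), if the $U_i$ were drawn from $Q'$, then $E$ would have probability at least $1-\delta$. Data processing and convexity of the divergence give

$$(1-\delta)\log\frac1p-\log2\le n\,KL(Q'\|\Lambda)\le(1-\theta)W.$$

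Since $D\le1$, we have $\theta\ge2\sigma\ge100\,\delta$. Hence $(1-\theta)/(1-\delta)\le1-\theta+\delta\le1-0.99\,\theta$. Moreover $\theta\ge2\sqrt2/Z$ and $0.99\cdot2\sqrt2>2.8$. It follows that

$$1/p\le4\,e^{h(Z^2-2.8Z)}.$$

*Integration.* By integration by parts and Lemma 3,

$$\begin{aligned}\mathbb E\big[e^{h(Z^2-2.8Z)}\mathbb I\{Z>2.8\}\big]&\le e^{-3.24h}+\int_{2.8}^\infty h(2z-2.8)\,e^{-h(0.8z+1)}\,dz\\&=\Big(4.5+\frac{3.125}h\Big)e^{-3.24h}\le6e^{-3.24h}.\end{aligned}$$

Combining the two cases and using $h\ge4$,

$$\mathbb E\frac1p\le\frac1{1-\delta}+24e^{-3.24h}\le1+3e^{-2h}\le1+\frac1{10n^2}.\qquad∎$$

### Proof of Lemma 2

Write $F=F_\nu$, and fix $K'$ with $K<K'<\inf_{\mathcal U}KL(\nu\|\cdot)$. Let $\mathcal G$ be the set of functions $g(v)=\int_0^vs$ such that $s\ge0$ is nondecreasing, $\int_0^1s\le1$ and $-\int_0^1\log s\le K'$.

*Claim. There is $\eta\in(0,1)$ such that no $\mu\in\mathcal U$ and $g\in\mathcal G$ satisfy $F_\mu\ge g((F-\eta)_+)$ on $(-\infty,B)$.*

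Suppose otherwise, and take such $\mu_l$ and $g_l=\int s_l$ with $\eta_l\to0$. Since $s_l(v)\le1/(1-v)$, Helly's theorem gives a subsequence along which $s_l\to s$ pointwise. Fatou's lemma gives $\int s\le1$.

For any $c>0$, the functions $cs_l-\log s_l$ are uniformly bounded below and have integral at most $c+K'$. Applying Fatou's lemma again and letting $c\downarrow0$ gives $-\int\log s\le K'$. So $g=\int s$ belongs to $\mathcal G$. By dominated convergence,

$$\sup_v\,(g-g_l)(v)\le\int(s-s_l)_+\to0.$$

Let $\mu$ be the image of the measure $s(v)\,dv$ under $F^{-1}$, completed by a mass $1-g(1)$ at $B$. Since $\nu$ is the image of $\Lambda$ under $F^{-1}$, data processing gives $KL(\nu\|\mu)\le K'$.

Below $B$ we have $F_\mu=g(F)$. Uniform continuity of $g$ therefore yields $\sup(F_\mu-F_{\mu_l})_+\to0$. The law with distribution function $\min(F_\mu,F_{\mu_l})$ dominates $\mu_l$, so it belongs to $\mathcal U$. These laws converge to $\mu$, and hence $\mu\in\mathcal U$. This contradicts the choice of $K'$ and proves the claim.

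Now suppose that $\|\hat\nu_n-\nu\|+k_n/n\le\eta$. Let $g$ be the convex minorant built from the sample $U$. By (5), below $B$,

$$F_{\tilde\nu}\ge g\big((\hat F_n-k_n/n)_+\big)\ge g\big((F-\eta)_+\big).$$

By the claim, $\tilde\nu\in\mathcal U$ forces $g\notin\mathcal G$, that is, $W(U)>nK'$. By Lemma 3, for $n$ beyond a deterministic $n_1$, this event has probability at most

$$\exp\big(-(\sqrt{nK'}-\sqrt{h_n})^2\big)\le e^{-nK}.$$

Enlarge $n_1$ so that $k_n/n\le\eta/2$ for $n>n_1$, and set

$$\mathcal B=\{0,\dots,n_1\}\cup\{n\ge1:\|\hat\nu_n-\nu\|>\eta/2\}.$$

By (1), $\mathbb E|\mathcal B|<\infty$. ∎

## C Lower Bounds

We use the change of measure of Lai and Robbins [14] in the following form.

**Lemma 4.** *Consider a consistent strategy, a regular $\rho\in\mathcal R$ with $\Delta_a(\rho)>0$, and constants $K>\mathbf K_a(\rho)$ and $c>0$. For each $T$, take any arrival rule and any deterministic $\tau\le T$. Let $S=\sum_{t\le\tau}\mathbb I\{\rho_t=\rho,\ A_t\ne a\}$. Then*
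$$\mathbb P\big(S\ge cT,\ N_{\tau,a}\le\log T/K\big)\to0.$$

*Proof.* By regularity, there are $\mu$ and $K'$ with $\rho(\mu)>\rho^\star$ and $KL(\nu_a\|\mu)<K'<K$. Let $\mathbb P'$ be the law of the game with the same arrival rule and with $\nu_a$ replaced by $\mu$. In that game, $a$ is the only best arm for $\rho$. Consistency and Markov's inequality give $\mathbb P'(S\ge cT)\le T^{-1+o(1)}$.

Let $L_n=\sum_{i\le n}\log\frac{d\nu_a}{d\mu}(X_{i,a})$. By the strong law of large numbers, with $\mathbb P$-probability tending to one,

$$\max_{n\le\log T/K}L_n\le(K'/K)\log T.$$

The likelihood ratio of the first $\tau$ rounds is $\exp(L_{N_{\tau,a}})$. The probability in the lemma is thus at most $o(1)+T^{K'/K}\,\mathbb P'(S\ge cT)$, which tends to zero. ∎

### Lower bound in Theorem 2

Take distinct $\rho^1,\dots,\rho^m\in\mathcal R$ whose gaps at arm $a$ satisfy $\Delta^1\ge\dots\ge\Delta^m\ge\varepsilon$. Present them in this order, in blocks of $\lfloor T/m\rfloor$ rounds. Let $n_j$ be the expected number of pulls of $a$ by the end of block $j$.

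By consistency, with probability tending to one, block $j$ contains at least $T/(2m)$ rounds with $A_t\ne a$. Lemma 4 and the monotonicity of $n_j$ in $j$ give

$$\liminf_T\frac{n_j}{\log T}\ge\max_{i\le j}\frac1{\mathbf K_a(\rho^i)}.$$

With $n_0=0$ and $\Delta^{m+1}=0$, summation by parts gives

$$\overline{\mathfrak R}_{T,a}(\varepsilon)\ge\sum_j\Delta^j(n_j-n_{j-1})=\sum_j(\Delta^j-\Delta^{j+1})\,n_j.$$

The lower limit of $\overline{\mathfrak R}_{T,a}(\varepsilon)/\log T$ is therefore at least the integral (3) for the class $\{\rho^1,\dots,\rho^m\}$.

For the full class, the integrand in (3) is bounded, nonincreasing and has bounded support. Choosing a near-maximizer at each point of a fine grid shows that finite subclasses approximate the integral arbitrarily well. ∎

### Lower bound in Theorem 3

Fix $a\notin\mathcal A^\star$ and a criterion $\rho$ of probability $q$. By the law of large numbers and consistency, with probability tending to one, at least $qT/2$ rounds have $\rho_t=\rho$ and $A_t\ne a$. Lemma 4 gives $\liminf_T\mathbb EN_{T,a}/\log T\ge1/\mathbf K_a(\rho)$. Every pull of $a$ is a mistake, so we may maximize over $\rho$ and sum over $a\notin\mathcal A^\star$. ∎

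### Proof of Proposition 2

*The instance.* Let $m=2\cdot4^d$. The two arms are supported on real points $x_1<\dots<x_{d+1}<B$, with

$$F_{\nu_1}(x_j)=\frac{4^j-2^j}m,\qquad F_{\nu_2}(x_j)=\frac{4^j}m\qquad(1\le j\le d).$$

For a small $\eta>0$, take the expected utilities

$$\rho^j(\mu)=-\eta\,2^{-j}F_\mu(x_j)\quad(1\le j\le d),\qquad\rho^0=\frac1\eta\sum_{j=1}^d\rho^j.$$

Arm 1 is best for all of them. The gaps are $\Delta_2(\rho^j)=\eta/m$ and $\Delta_2(\rho^0)=d/m$.

For $j\ge1$, reweight $\nu_2$ on the two sides of $x_j$ so as to match $F_{\nu_1}(x_j)$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$0<\mathbf K_2(\rho^j)\le\frac{(2^j/m)^2}{F_{\nu_1}(x_j)\big(1-F_{\nu_1}(x_j)\big)}\le\frac4m.$$

Next write $\rho^0(\mu)=-\mathbb E_\mu\phi$, where $\phi=\sum_{j\le d}2^{-j}\mathbb I_{(-\infty,x_j]}$. Since $\phi(x_i)\le2^{1-i}$ and $\phi(x_{d+1})=0$, we have $\mathbb E_{\nu_2}\phi^2\le4d/m$. If $\rho^0(\mu)\ge\rho^0(\nu_1)$, the variational formula for the divergence, applied to $\log(1+\phi/4)$, gives

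$$KL(\nu_2\|\mu)\ge\frac{\mathbb E_{\nu_2}\phi-\mathbb E_\mu\phi}4-\frac{\mathbb E_{\nu_2}\phi^2}{32}\ge\frac d{8m}.$$

*Regret of* `TB`. For every tolerance $\varepsilon$,

$$\mathbf C_2(\varepsilon)\le\sum_{j=0}^d\frac{\Delta_2(\rho^j)}{\mathbf K_2(\rho^j)}\le8+\frac\eta m\sum_{j=1}^d\frac1{\mathbf K_2(\rho^j)}.$$

The constants $\mathbf K_2(\rho^j)$ do not depend on $\eta$, so the right-hand side is at most 9 for small $\eta$. Theorem 2, with $\varepsilon$ below the smallest gap, gives the first claim.

*Deterministic forecasters.* Their next forecasts are a function of the past, so an arrival rule can compute them. If some $\rho^j$ with $j\ge1$ would select arm 1, send such a user. Otherwise every $\rho^j$ strictly prefers the forecast of arm 2, and hence so does $\rho^0$. In that case, send $\rho^0$. Every pull of arm 2 then costs $d/m$.

Fix $K>4/m$. For large $T$, the event $N_{T,2}\le\log T/K$ implies that some $\rho^j$ with $j\ge1$ selects arm 1 at least $T/(2d)$ times. By Lemma 4 and a union bound over $j$, this event has vanishing probability. Thus $\liminf_T\overline{\mathfrak R}_T/\log T\ge d/(mK)$. Letting $K\downarrow4/m$ completes the proof. ∎
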